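\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mbH}{\mathbb{H}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Pure Differential Privacy at Most Squares\\ the Error of Counting Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare pure and approximate differential privacy (DP) for an arbitrary, possibly infinite, family of counting queries. We show that if some $(\ep,\de)$-DP mechanism answers each query to within $\alpha$ on databases of every size, then an explicit additive $\ep$-DP mechanism answers each query to within $O(\ep\alpha^2)$. The bound does not involve the number of queries, the number of possible records, or the size of the database. The exponent two is optimal, and for real valued queries no bound of this kind exists. To prove it we construct, for every covariance function, a noise process that agrees with the Gaussian process at each index with high probability, yet has bounded likelihood ratios under all integer valued Cameron-Martin shifts. No elliptical process of infinite rank can protect even one such shift. The same process releases the Gaussian kernel density estimate of $n$ points on all of $\RR^d$, under $\ep$-DP, with pointwise error $O(\sqrt{d\log(2d)}/(\ep n))$.
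\end{abstract}

\section{Introduction}\label{s:intro}

Many statistical summaries consist of a very large or infinite collection of dependent values. Under approximate differential privacy (DP) there is a general way to release them. One picks a covariance function, measures the sensitivity of the summary in its Cameron-Martin norm, and adds the corresponding Gaussian process \citep{hall,mirshani}. The error depends on the sensitivity and not on how many values are released.

\citet{reimherr} looked for a counterpart of this method under pure DP, with noise whose dependence structure can still be chosen freely. They studied elliptical processes, and proved that none of infinite rank achieves $\ep$-DP. For general summaries the obstruction is not confined to elliptical noise: finite Cameron-Martin sensitivity does not guarantee that any $\ep$-DP mechanism has bounded error (Example \ref{ex:real}).

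We show that the counterpart does exist when the summary is integer valued, as tables, marginals, range counts and subgraph counts all are. For every covariance function $C$ with variances at most one, we construct a process $X$ with bounded variances such that
\[
\widetilde T_D=T_D+\frac{104\,\Delta^2}{\ep}\,X
\]
is $\ep$-DP for every integer valued summary $T$ of Cameron-Martin sensitivity $\Delta$. We assume nothing about the index set or the spectrum of $C$, and the set of shifts to be protected need not be compact.

This leads to our main result, which determines how far apart pure and approximate DP can be for counts. Let $\alpha_{\ep,\de}(Q)$ be the smallest error per query with which any $(\ep,\de)$-DP mechanism can answer a family $Q$ of counting queries on databases of every size. Theorem \ref{t:main} states that, for $\ep\le1$, $\de\le\ep/8$ and a universal constant $c$,
\begin{equation}\label{e:main}
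\alpha_{\ep,\de}(Q)\ \le\ \alpha_{\ep,0}(Q)\ \le\ c\,\ep\,\alpha_{\ep,\de}(Q)^2 .
\end{equation}
For $k$ unrelated counts and fixed $\ep,\de$, the two errors are of order $\sqrt k$ and $k$, which is the familiar difference between advanced and basic composition. By \eqref{e:main}, \emph{no family of counting queries has a larger gap}, however many queries it contains and however they overlap.

{\bf Related Work:}
\citet{hardt} and \citet{bhaskara} gave geometric mechanisms for pure DP whose mean squared error is optimal up to logarithmic factors in the number of queries. \citet{ntz} did the same for approximate DP, and bounded the gap between the two by a polylogarithm of the number of queries and of possible records. Such bounds are vacuous for infinite families. \citet{enu} showed that on large databases the factorization norm $\gamma$ (Definition \ref{d:gamma}) determines the optimal root mean squared error per query under approximate DP. Theorem \ref{t:lower} removes the moment assumption from their lower bound.

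Other routes to pure DP have an error that grows with the size of the database or with the dimension. These include the conversion from concentrated DP of \citet{bun}, which squares the sample size, the purification method of \citet{lwmw}, and the query release mechanisms of \citet{nikolov} and \citet{fitzsimons}. In infinite dimensions, \citet{lin} use independent Laplace coefficients, which requires finite sensitivity in a weighted $\ell_1$ norm.

The closest dimension free result that we know comes from operator theory. \citet{beke} proved that a $0/1$ matrix with finite factorization norm is a signed sum of finitely many matrices that are, in our language, histograms. Applying the Laplace mechanism to each summand shows that $\alpha_{\ep,0}$ is finite for such a matrix. However, their bound on the number of summands is exponential in a power of $\gamma$. We obtain the optimal order $\gamma^2/\ep$ and use no decomposition.

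Our construction borrows two ideas. The H\"older argument in Lemma \ref{l:period} is the one behind the dimension free Harnack inequality of \citet{wang}, and behind the probability preservation property of R\'enyi divergence \citep{mironov}. Recovering a number from noisy residues at geometrically growing scales is familiar from phase estimation \citep{kitaev} and analog coding \citep{chen}. Gaussian noise is also reduced modulo an integer in secure aggregation \citep{kairouz}, where the guarantee sought is concentrated DP.

{\bf Organization:}
Section \ref{s:back} sets up Gaussian processes, privacy and linear queries. Section \ref{s:noise} constructs the noise. Section \ref{s:count} establishes \eqref{e:main}, Section \ref{s:sharp} shows that it cannot be improved, and Section \ref{s:real} gives applications to real valued summaries. Section \ref{s:disc} discusses limitations. The main text contains sketches, and complete proofs are in Section \ref{s:proofs}.

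\section{Gaussian Processes and Linear Queries}\label{s:back}

Let $\mcI$ be any index set. Our summaries take values in the locally convex space $\RR^\mcI$, with the $\sigma$-algebra generated by the coordinates. When $\mcI$ is countable this is the Borel $\sigma$-algebra. The letter $\theta$ denotes a finitely supported vector, $\circ$ denotes the entrywise product, and $c$ denotes a universal constant that may change from line to line. We use the following standard facts \citep{janson}.
\begin{itemize}
\item Every covariance function $C$ on $\mcI$ is the covariance of a centered Gaussian process $Z$.
\item The {\it Cameron-Martin norm} $\|h\|_\mbH$ of $h\in\RR^\mcI$ is the least $r\ge 0$ such that $(\theta^\top h)^2\le r^2\,\theta^\top C\theta$ for all $\theta$. The space $\mbH$ consists of the $h$ with finite norm.
\item For $h\in\mbH$, the law of $Z+h$ has density $\exp(\hat h-\|h\|_\mbH^2/2)$ with respect to the law of $Z$, where the measurable function $\hat h$ depends linearly on $h$.
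\end{itemize}

\begin{definition}[\citealp{dmns,dkmmn}]
A mechanism assigns a random element $M_D$ to each database $D$. It is $(\ep,\de)$-DP if $P(M_D\in A)\le e^\ep P(M_{D'}\in A)+\de$ for all adjacent $D,D'$ and all measurable $A$. When $\de=0$ it is $\ep$-DP.
\end{definition}

Pure DP is preserved by measurable post-processing, and the parameters of independent releases add. It is also preserved by convergence of finite dimensional distributions. Indeed, the inequality $\E f(M_D)\le e^\ep \E f(M_{D'})$ passes to the limit for bounded continuous $f\ge0$ of finitely many coordinates, and then extends to all measurable sets by the monotone class theorem.

\begin{definition}
A mechanism is {\it $\alpha$-accurate} for a summary $D\mapsto T_D\in\RR^\mcI$ if
\[
P\big(|M_D(t)-T_D(t)|>\alpha\big)\le 10^{-3}\qquad\text{for every $D$ and every $t\in\mcI$.}
\]
\end{definition}

For linear queries, a database is a finite multiset of records from an arbitrary set $\mcU$, and adjacent databases differ by the addition or removal of one record. A {\it workload} is a real matrix $Q$ indexed by $\mcI\times\mcU$, with columns $Q_x$, and its summary is $T_D=\sum_{x\in D}Q_x$. Counting queries correspond to entries in $\{0,1\}$. We write $\alpha_{\ep,\de}(Q)\in[0,\infty]$ for the infimum of the $\alpha$ for which an $\alpha$-accurate $(\ep,\de)$-DP mechanism exists. The mechanism need not be additive or unbiased.

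\begin{definition}\label{d:gamma}
The {\it factorization norm} $\gamma(Q)$, often written $\gamma_2(Q)$, is the infimum of $\sup_t\|u_t\|\sup_x\|v_x\|$ over all representations $Q(t,x)=\langle u_t,v_x\rangle$ in a Hilbert space.
\end{definition}

Equivalently, $\gamma(Q)$ is the infimum of the $g$ for which some covariance function $\Sigma$ satisfies
\begin{equation}\label{e:gamma}
\Sigma(t,t)\le g^2\quad\text{and}\quad(\theta^\top Q_x)^2\le\theta^\top\Sigma\theta\qquad\text{for all }t,x,\theta .
\end{equation}
In one direction, rescale so that $\|v_x\|\le1$ and take the Gram matrix of the $u_t$. In the other, take $u_t=\Sigma(t,\cdot)$ and $v_x=Q_x$ in the Cameron-Martin space of $\Sigma$. Each constraint on $\Sigma$ is closed and involves finitely many entries, and $[-g^2,g^2]^{\mcI\times\mcI}$ is compact. Hence the infimum is attained when finite, and $\gamma(Q)$ is the supremum of $\gamma$ over the finite submatrices of $Q$. Direct sums of factorizations show that $\gamma$ is a norm, and tensor products show that $\gamma(Q\circ Q')\le\gamma(Q)\gamma(Q')$.

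\begin{example}[Histograms and Attribute Counts]\label{ex:marg}
A histogram with any number of cells has $\gamma=1$. For another example, let $\mcU=\{0,1\}^k$ and $Q^{(k)}(t,x)=x_t$ for $t=1,\dots,k$, so that each query counts the records having one attribute. Taking $u_t=e_t$ and $v_x=x$ gives $\gamma(Q^{(k)})\le\sqrt k$.
\end{example}

\section{Bounded Likelihood Ratios for Integer Shifts}\label{s:noise}

The likelihood ratio between two translates of a Gaussian process is unbounded, because of events far out in the direction of the shift. An event that is periodic in that direction cannot be concentrated far out. The following lemma makes this quantitative without reference to dimension.

\begin{lemma}\label{l:period}
Let $h\in\mbH$ and $s,R>0$, and let $A$ be a measurable set with $A+Rh=A$. Then for all $\lambda\in\RR$,
\[
P(sZ+\lambda h\in A)\le\exp\left\{\frac{|\lambda|R\,\|h\|_\mbH^2}{2s^2}\right\}P(sZ\in A).
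\]
\end{lemma}

An event that depends only on the coordinates modulo $R$ satisfies the hypothesis for \emph{all integer valued $h$ at once}. No union bound over the possible shifts is needed, and this is why our bounds do not depend on how many there are. To turn residues back into an additive perturbation we use a sequence of periods.

Suppose that $C(t,t)\le1$ for all $t$, and fix $L\ge16$. Let $Z_0,Z_1,\dots$ be independent copies of $Z$, and set
\[
R_j=2^j\sqrt{72L},\qquad s_j=2^{j/2}(1+j/5).
\]
Write $[y]_R$ for the representative of $y$ modulo $R$ in $[-R/2,R/2)$. For each $t$, let $\tau=\tau(t)$ be the least $j\ge0$ such that $s_i|Z_i(t)|<R_i/6$ for all $i\ge j$. We will see that $\tau$ is almost surely finite. Starting from $r_\tau=s_\tau Z_\tau(t)$, define
\begin{equation}\label{e:rec}
r_j=r_{j+1}+\big[s_jZ_j(t)-r_{j+1}\big]_{R_j}\quad(j=\tau-1,\dots,0),\qquad X(t)=r_0 .
\end{equation}

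\begin{theorem}\label{t:noise}
The process $X$ has mean zero and the following properties.
\begin{enumerate}
\item[(a)] For every $h\in\mbH\cap\ZZ^\mcI$, every $\lambda\in\RR$ and every measurable $A$,
\[
P(X+\lambda h\in A)\le\exp\big\{26\sqrt L\,|\lambda|\,\|h\|_\mbH^2\big\}\,P(X\in A).
\]
\item[(b)] The difference $W=X-Z_0$ satisfies $P(W(t)\ne0)\le2e^{-L}$ and $\E W(t)^2\le e^{-L/4}$ for every $t$.
\item[(c)] For every $t$ and $j\ge0$, we have $P(|X(t)|\ge R_j)\le2\exp\{-L2^j/(1+j/5)^2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch.]
For any $\mu\in\RR^\mcI$, the process $\mu+X$ can be computed from the residues $[\mu+s_jZ_j]_{R_j}$ without knowing $\mu$. By Lemma \ref{l:period}, the privacy loss at level $j$ is proportional to $R_j/s_j^2$, which is summable. The probability that level $j$ causes a wrong correction is at most $\exp\{-R_j^2/(72s_j^2)\}$, which decays very rapidly.
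\end{proof}

By (c), the marginal tails are exponential up to a squared logarithm. An elliptical process gets heavy tails from one random scale shared by all coordinates. \citet{reimherr} showed that this scale can be read off from the output, after which the noise is Gaussian. In $X$, each coordinate has its own level $\tau(t)$, and the dependence among these levels is inherited from $C$.

\section{Achieving Pure DP for Infinitely Many Queries}\label{s:dp}

Taking $L=16$ in Theorem \ref{t:noise} gives a mechanism for any integer valued summary. The summary need not be linear, and any symmetric adjacency relation may be used.

\begin{corollary}\label{c:int}
Let $C(t,t)\le1$ for all $t$. Suppose that $T_D-T_{D'}\in\ZZ^\mcI$ and $\|T_D-T_{D'}\|_\mbH\le\Delta$ for all adjacent $D,D'$. Then for any $\ep>0$,
\[
\widetilde T_D=T_D+\sigma X,\qquad\sigma=104\,\Delta^2/\ep,
\]
is $\ep$-DP, unbiased and $4\sigma$-accurate. Its root mean squared error at each $t$ is at most $120\Delta^2/\ep$.
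\end{corollary}

Since $X(t)$ depends only on the values $Z_j(t)$, the noise can be sampled as queries arrive, by Gaussian conditioning. Finitely many levels also suffice. The proof of Theorem \ref{t:noise} gives a version using only $Z_0,\dots,Z_J$ that is exactly $\ep$-DP, and that obeys the same error bounds wherever $|T_D(t)|\le\sigma R_J/3$.

\subsection{Counting Queries}\label{s:count}

To compare Corollary \ref{c:int} with an arbitrary mechanism, we must extract a covariance function from that mechanism. Its errors may have no moments, so we cannot simply use their covariance.

\begin{theorem}\label{t:lower}
Let $0<\ep\le1$ and $0\le\de\le\ep/8$. Every real workload satisfies $\alpha_{\ep,\de}(Q)\ge\gamma(Q)/(28\ep)$.
\end{theorem}

\begin{proof}[Proof Sketch.]
Averaging over databases gives an error vector $N$ that is hard to distinguish from its translates by multiples of the columns. We apply Chebyshev's inequality to linear functions of the bounded vector $\sin(\omega N)$. This bounds the factorization norm of the entrywise sine of $Q/\gamma(Q)$ from above. A power series bounds the same norm from below.
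\end{proof}

\begin{theorem}\label{t:main}
Let $Q$ be any workload with integer entries, finite or infinite. For $0<\ep\le1$ and $0\le\de\le\ep/8$,
\[
\frac{\gamma(Q)}{28\,\ep}\ \le\ \alpha_{\ep,\de}(Q)\ \le\ \alpha_{\ep,0}(Q)\ \le\ \frac{416\,\gamma(Q)^2}{\ep}.
\]
In particular $\alpha_{\ep,0}(Q)\le c\,\ep\,\alpha_{\ep,\de}(Q)^2$. When $\gamma(Q)<\infty$, the upper bound is achieved, for every $\ep>0$, by unbiased additive noise with root mean squared error at most $120\gamma(Q)^2/\ep$ on each query.
\end{theorem}

Thus an infinite family of counting queries falls into one of two cases. If $\gamma(Q)=\infty$, then even approximate DP is incompatible with bounded error. If $\gamma(Q)<\infty$, then one draw of noise answers all the queries under pure DP. For a finite workload the mechanism is efficient: \eqref{e:gamma} is a semidefinite program, and $O(\log(2+\ep n))$ Gaussian vectors suffice for databases of at most $n$ records.

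\subsection{Impossibility of Stronger Bounds}\label{s:sharp}

The exponent two is optimal. This follows from the packing argument of \citet{hardt}, which we repeat in Section \ref{s:proofs} for our notion of accuracy.

\begin{lemma}\label{l:pack}
For $k\ge16$ and $0<\ep\le1$, the workload of Example \ref{ex:marg} satisfies $\alpha_{\ep,0}(Q^{(k)})\ge k/(64\ep)$.
\end{lemma}

For this workload $\gamma^2\le k$, and the Gaussian mechanism has error $O(\sqrt{k\log(1/\de)}/\ep)$. So the square cannot be replaced by a smaller power in either form of Theorem \ref{t:main}. The hypothesis of integer entries cannot be dropped either.

\begin{example}[Real Valued Queries]\label{ex:real}
Let $Q$ be block diagonal with blocks $k^{-1/2}Q^{(k)}$, $k\ge16$. Its columns lie in the unit ball of $\ell_2$, so $\gamma(Q)\le1$ and independent Gaussian noise has bounded error for every $\de>0$. Restricting to one block gives $\alpha_{\ep,0}(Q)\ge\sqrt k/(64\ep)$ for every $k$. Hence $\alpha_{\ep,0}(Q)=\infty$.
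\end{example}

\subsection{Real Valued Summaries}\label{s:real}

Every linear query is a function of the histogram, which is integer valued. We can therefore add $X$ to the histogram, choosing $C$ so that the Gaussian part $Z_0$ has little effect on the queries. Increasing $L$ then suppresses the remainder $W$ exponentially, at a privacy cost of only $\sqrt L$.

\begin{theorem}\label{t:real}
Let $\mcU$ be countable, and let $v_x$, $x\in\mcU$, be vectors of norm at most one in a Hilbert space $\mcK$. Write $q_u(x)=\langle u,v_x\rangle$ and $\mcK_0=\{u\in\mcK:q_u\in\ell_2(\mcU)\}$. For every $\ep>0$ and $L\ge16$ there is a linear map $\xi$ from $\mcK_0$ to centered random variables such that the release of
\[
\sum_{x\in D}q_u(x)+\xi(u)\qquad\text{for all }u\in\mcK_0
\]
is $\ep$-DP, and
\[
\big(\E\xi(u)^2\big)^{1/2}\le\frac{52\sqrt L}{\ep}\Big(\|u\|+\sqrt2\,e^{-L/8}\|q_u\|_{\ell_2}\Big).
\]
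\end{theorem}

In particular, a real workload whose rows have $\ell_2$ norm at most $\rho$ can be answered with error $c\,\gamma\sqrt{\log(2+\rho/\gamma)}/\ep$ per query, where $\gamma=\gamma(Q)$. Applying the theorem on a sequence of grids handles continuous data.

\begin{corollary}\label{c:kde}
Let $K(x,t)=\exp(-\|x-t\|^2/2)$ on $\RR^d$ and let $\ep>0$. There is a centered random continuous function $\xi$ such that $\sum_{x\in D}K(x,\cdot)+\xi$ is $\ep$-DP on the Borel $\sigma$-algebra of the Fr\'echet space of continuous functions on $\RR^d$, and
\[
\sup_{t\in\RR^d}\big(\E\xi(t)^2\big)^{1/2}\le c\sqrt{d\log(2d)}/\ep .
\]
\end{corollary}

After dividing by a public sample size $n$, the error is $O(\sqrt{d\log(2d)}/(\ep n))$, with no bound on the location of the data or the queries. \citet{hall} obtained the rate $1/n$ under approximate DP. Under pure DP, \citet{wagner} obtained $O((\ep n)^{-1/2})$ in general, and $(\log \ep n)^{O(d)}/(\ep n)$ on bounded domains.

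\section{Discussion}\label{s:disc}

For integer valued summaries, the covariance functions that serve the Gaussian mechanism also serve pure DP, with $\Delta^2$ in place of $\Delta\sqrt{\log(1/\de)}$. Since every accurate private mechanism for linear queries yields such a covariance function, the largest possible gap between the two privacy notions is quadratic for counting queries. For real valued queries it is infinite.

Our results concern the error of each query separately, uniformly over databases of all sizes. They make no comparison with mechanisms tuned to a fixed small database, and they do not bound the maximum error over infinitely many queries. The order $\gamma^2/\ep$ is optimal in the worst case, but particular workloads can be easier. The numerical constants have not been optimized. We do not know whether the logarithm in the tail bound of Theorem \ref{t:noise}(c), or the one in Corollary \ref{c:kde}, can be removed by a different construction.

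\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Lemma \ref{l:period}.]
Replacing $h$ by $-h$ if needed, assume $\lambda\ge0$. For real $p$, let $P_p$ be the law of $sZ+pRh$. Put $g=Rh/s$ and $v=\|g\|_\mbH^2$. The density of $P_p$ with respect to $P_0$ is
\[
f_p(y)=\exp\{p\,\hat g(y/s)-p^2v/2\}=f_1(y)^p\,e^{p(1-p)v/2}.
\]
The invariance of $A$ gives $P_{p+1}(A)=P_p(A)$ for all $p$. For $0<p<1$, H\"older's inequality yields
\[
P_p(A)=e^{p(1-p)v/2}\int_Af_1^p\,dP_0\le e^{pv/2}P_1(A)^pP_0(A)^{1-p}=e^{pv/2}P_0(A).
\]
By periodicity, $P_p(A)\le e^{pv/2}P_0(A)$ for all $p\ge0$. Now take $p=\lambda/R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:noise}.]
We begin with (b) and (c). Fix $t$ and omit it from the notation. Let $w_j=2^j/(1+j/5)^2$. Then $w_0=1$ and $w_{j+1}/w_j\ge2(5/6)^2>4/3$, so $w_{j+1}\ge w_j+1/3$. A centered normal variable of variance at most one has absolute value at least $y$ with probability at most $e^{-y^2/2}$. Therefore
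\[
P(s_j|Z_j|\ge R_j/6)\le e^{-Lw_j},\qquad P(\tau>j)\le\sum_{i\ge j}e^{-Lw_i}\le2e^{-Lw_j}.
\]
So $\tau<\infty$ almost surely. From \eqref{e:rec},
\[
|X|\le R_\tau/6+\sum_{j<\tau}R_j/2<R_\tau,
\]
which proves (c). On $\{\tau=0\}$ we have $X=Z_0$, so $P(W\neq0)\le2e^{-L}$. The event $\tau=j+1$ forces $s_j|Z_j|\ge R_j/6$, and hence
\[
\E[X^2;\tau>0]\le\sum_{j\ge0}72L\,4^{j+1}e^{-L(1+j/3)}\le300Le^{-L}.
\]
By Cauchy-Schwarz, $\E[Z_0^2;\tau>0]\le(6e^{-L})^{1/2}$. Thus $\E W^2\le600Le^{-L}+5e^{-L/2}$, which is at most $e^{-L/4}$ for $L\ge16$. This proves (b). Changing the sign of every $Z_j$ changes the sign of $X$, except on the null event of a tie in the rounding. So $\E X=0$.

To prove (a), fix $\mu\in\RR^\mcI$ and $J\ge0$, and consider the independent processes
\[
Y_j=[\mu+s_jZ_j]_{R_j},\qquad j=0,\dots,J,
\]
where the reduction is coordinatewise. An event $\{Y_j\in B\}$ has the form $\{s_jZ_j\in A\}$, where $A=\{y:[\mu+y]_{R_j}\in B\}$. Since $h$ is integer valued, $A+R_jh=A$. By Lemma \ref{l:period} and independence, replacing $\mu$ by $\mu+\lambda h$ multiplies the probability of any event determined by $(Y_0,\dots,Y_J)$ by at most the exponential of
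\begin{equation}\label{e:sum}
\sum_{j\ge0}\frac{|\lambda|R_j\|h\|_\mbH^2}{2s_j^2}
=\frac{\sqrt{72L}}{2}\,|\lambda|\,\|h\|_\mbH^2\sum_{j\ge0}\frac1{(1+j/5)^2}
\le26\sqrt L\,|\lambda|\,\|h\|_\mbH^2 .
\end{equation}
Here we bounded the last sum by $1+\int_0^\infty(1+y/5)^{-2}dy=6$.

Next define, coordinatewise,
\[
a_{J+1}=0,\qquad a_j=a_{j+1}+[Y_j-a_{j+1}]_{R_j}\quad(j=J,\dots,0),\qquad M^J_\mu=a_0 .
\]
This is a function of $(Y_0,\dots,Y_J)$ that does not otherwise involve $\mu$, so the bound \eqref{e:sum} applies to $M^J_\mu$. Fix $t$ and set $r'_j=a_j(t)-\mu(t)$. These numbers satisfy the recursion in \eqref{e:rec} for $j=J,\dots,0$, started from $r'_{J+1}=-\mu(t)$.

Suppose that $J\ge\tau$ and $|\mu(t)|\le R_J/3$. If $\tau\le j\le J$ and $|r'_{j+1}|\le R_j/3$, then $|s_jZ_j(t)-r'_{j+1}|<R_j/2$. The reduction then has no effect, so $r'_j=s_jZ_j(t)$ and $|r'_j|<R_j/6$. Since $R_j/6=R_{j-1}/3$, downward induction gives $r'_\tau=s_\tau Z_\tau(t)=r_\tau$. The two recursions agree from that point on, and so
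\[
M^J_\mu(t)=\mu(t)+X(t).
\]
For each $t$ this holds almost surely for all large $J$. Hence the finite dimensional distributions of $M^J_\mu$ converge to those of $\mu+X$. Comparing $\mu=0$ with $\mu=\lambda h$ and passing to the limit proves (a).

Finally, consider a fixed $J$ with $|\mu(t)|\le R_J/3$. On $\{\tau>J\}$ we have $|M^J_\mu(t)-\mu(t)|<R_J+R_J/3<R_\tau$. So the proofs of (b) and (c) apply unchanged to the error of $M^J_\mu(t)$. This gives the version with finitely many levels mentioned after Corollary \ref{c:int}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:int}.]
We may assume $\Delta>0$. Apply Theorem \ref{t:noise}(a) with $L=16$, $h=T_D-T_{D'}$ and $\lambda=1/\sigma$. The privacy loss is at most $104\Delta^2/\sigma=\ep$. By (b), $P(|X(t)|>4)\le e^{-8}+2e^{-16}<10^{-3}$ and $(\E X(t)^2)^{1/2}\le1+e^{-2}<120/104$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}.]
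Let $M$ be $(\ep,\de)$-DP and $\alpha$-accurate. Both properties survive restriction to finitely many queries and possible records. So we may assume that $Q$ is finite, with $0<\gamma=\gamma(Q)<\infty$.

We first average over databases, as in \citet{bhaskara}. Adding the privacy inequality for a set to the reverse inequality for its complement shows that, for adjacent databases,
\[
\TV(M_D,M_{D'})\le\frac{e^\ep-1+2\de}{e^\ep+1}\le\frac\ep2+\de\le\frac{5\ep}8 .
\]
Let $m=\lfloor1/\ep\rfloor\ge1/(2\ep)$. Draw $D$ by giving each possible record an independent multiplicity, uniform on $\{0,\dots,24m-1\}$, and let $N=M_D-T_D$. Then $P(|N_t|>\alpha)\le10^{-3}$ for each $t$. Fix $x$, and let $D^+$ be $D$ with $m$ more copies of $x$, so that $\TV(D,D^+)=1/24$. The vector
\[
M_{D^+}-T_D=(M_{D^+}-T_{D^+})+mQ_x
\]
is within $5/8$ of $N$ and within $1/24$ of $N+mQ_x$ in total variation. Therefore
\begin{equation}\label{e:tv}
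\TV(N,N+mQ_x)\le2/3\qquad\text{for all }x .
\end{equation}

Let $S$ and $S'$ be the entrywise sine and cosine of $Q/\gamma$. Every entrywise power of $Q/\gamma$ has factorization norm at most one, and the first power has norm exactly one. The power series give
\[
\gamma(S')\le\cosh1,\qquad\gamma(S)\le\sinh1,\qquad\gamma(S)\ge1-(\sinh1-1)>0.82 .
\]
Let $\Sigma_S$ and $\Sigma_{S'}$ be covariances attaining $\gamma(S)$ and $\gamma(S')$ in \eqref{e:gamma}. Put $\omega=1/(m\gamma)$, and define
\[
a_t=\sin(\omega N_t),\qquad b_t=1-\cos(\omega N_t),\qquad\eta^2=\max_t\E(a_t^2+b_t^2).
\]
Since $a_t^2+b_t^2=2-2\cos(\omega N_t)\le\min\{4,\omega^2N_t^2\}$, we have $\eta^2\le\omega^2\alpha^2+0.004$. The matrix
\[
\Sigma=\E\big[aa^\top+2(aa^\top)\circ\Sigma_{S'}+2(bb^\top)\circ\Sigma_S\big]
\]
is positive semidefinite and does not depend on $x$. Its diagonal entries are at most $(1+2\cosh^21)\eta^2\le6\eta^2$.

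Fix $\theta$ and $x$. Let $f(y)=\sum_t\theta_t\sin(\omega y_t)$ and $z=\theta^\top S_x$. By the addition formula for the sine,
\[
f(N)=\theta^\top a,\qquad f(N+mQ_x)-z=(\theta\circ a)^\top S'_x-(\theta\circ b)^\top S_x .
\]
Applying \eqref{e:gamma} to the vectors $\theta\circ a$ and $\theta\circ b$, we get
\[
\E f(N)^2+\E\big(f(N+mQ_x)-z\big)^2\le\theta^\top\Sigma\theta .
\]
If $z\ne0$, let $A=\{y:|f(y)|<|z|/2\}$. By \eqref{e:tv} and Chebyshev's inequality,
\[
\frac13\le P(N\notin A)+P(N+mQ_x\in A)\le\frac{4\,\theta^\top\Sigma\theta}{z^2}.
\]
Thus $(\theta^\top S_x)^2\le12\,\theta^\top\Sigma\theta$ for all $\theta$ and $x$, which means that $\gamma(S)^2\le72\eta^2$. It follows that
\[
\omega^2\alpha^2\ge0.82^2/72-0.004>1/196 .
\]
So $\alpha\ge m\gamma/14\ge\gamma/(28\ep)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}.]
The first inequality is Theorem \ref{t:lower} and the second holds by definition. For the third, assume $0<\gamma(Q)<\infty$ and take $\Sigma$ satisfying \eqref{e:gamma} with $g=\gamma(Q)$. Then $C=\Sigma/\gamma(Q)^2$ has diagonal at most one, and every column of $Q$ has Cameron-Martin norm at most $\gamma(Q)$ with respect to $C$. Adjacent summaries differ by $\pm Q_x\in\ZZ^\mcI$, so Corollary \ref{c:int} applies with $\Delta=\gamma(Q)$. Combining the first and third inequalities gives the quadratic bound with $c=416\cdot28^2$.
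\end{proof}

\begin{proof}[Proof of Lemma \ref{l:pack}.]
By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. Greedy selection gives at least $e^{k/8}$ points at pairwise distance greater than $k/4$. Let $m=\lfloor k/(16\ep)\rfloor\ge k/(32\ep)$, and suppose that $M$ is $\ep$-DP and $\alpha$-accurate with $\alpha<m/2$.

For a selected point $x$, let $A_x$ be the event that thresholding the answers at $m/2$ gives a string within distance $k/8$ of $x$. These events are disjoint. When the database is $m$ copies of $x$, Markov's inequality gives $P(A_x)\ge1/2$. On the empty database we therefore have $P(A_x)\ge e^{-\ep m}/2\ge e^{-k/16}/2$. Summing over $x$ gives $1\ge e^{k/16}/2$, which is false for $k\ge16$. So $\alpha_{\ep,0}(Q^{(k)})\ge m/2\ge k/(64\ep)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:real}.]
In $\ell_2(\mcU)\oplus\mcK$, let $g_x=(e_x,v_x)$, and let $\Pi$ be the orthogonal projection onto the closed span of these vectors. Let $G$ be an isonormal Gaussian process on the same space. Define $Z(x)=G(\Pi(e_x,0))$, and let $C$ be its covariance function on $\mcU$. Then
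\[
\theta^\top C\theta=\|\Pi(\theta,0)\|^2\le\|\theta\|_{\ell_2}^2,\qquad
\theta_x^2=\langle\Pi(\theta,0),g_x\rangle^2\le2\,\theta^\top C\theta .
\]
Hence $\|e_x\|_\mbH^2\le2$ and $1/2\le C(x,x)\le1$. Let $X=Z_0+W$ be the process of Theorem \ref{t:noise} for this $C$, and put $\sigma=52\sqrt L/\ep$. Adjacent histograms differ by $\pm e_x$, so adding $\sigma X$ to the histogram is $\ep$-DP. We will take
\[
\xi(u)=\sigma\sum_xq_u(x)X(x).
\]
Once this series is shown to converge in $L^2$, privacy follows by post-processing with finite partial sums and passing to the limit.

For $u\in\mcK_0$, the vector $(q_u,-u)$ is orthogonal to every $g_x$. Thus $\sum_xq_u(x)Z(x)$ converges in $L^2$ to $G(\Pi(q_u,0))=G(\Pi(0,u))$, whose variance is at most $\|u\|^2$. The same bound holds for the copy $Z_0$.

For the remainder, let $\Gamma$ be the correlation matrix of $Z$. The bounds on $C$ give $\Gamma\preceq2I$. By the Schur product theorem, every entrywise power $\Gamma^{\circ p}$ with $p\ge1$ satisfies
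\[
2I-\Gamma^{\circ p}=(2I-\Gamma)\circ\Gamma^{\circ(p-1)}\succeq0 .
\]
The variable $W(x)$ is a centered, square integrable function of the independent standard normals $\zeta(x)=(Z_j(x)/\sqrt{C(x,x)})_{j\ge0}$. Expand it in orthonormal Hermite polynomials as $W(x)=\sum_{\nu\ne0}\beta_{x,\nu}H_\nu(\zeta(x))$, over finitely supported multi-indices $\nu$. The expectation of $H_\nu(\zeta(x))H_{\nu'}(\zeta(y))$ is $\Gamma(x,y)^{|\nu|}$ if $\nu=\nu'$, and zero otherwise \citep{janson}. Therefore
\[
\E(\theta^\top W)^2=\sum_{\nu\ne0}\sum_{x,y}\theta_x\beta_{x,\nu}\,\theta_y\beta_{y,\nu}\,\Gamma(x,y)^{|\nu|}
\le2\sum_x\theta_x^2\,\E W(x)^2\le2e^{-L/4}\|\theta\|_{\ell_2}^2 .
\]
This bound extends to all of $\ell_2(\mcU)$ and gives the required convergence. The triangle inequality in $L^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:kde}.]
Let $\mcK$ be the reproducing kernel Hilbert space of $K$, and let $\phi(x)=K(x,\cdot)$. Then $\|\phi(x)\|=1$ and $\|\phi(x)-\phi(y)\|\le\|x-y\|$. For $l\ge0$ put $\eta_l=2^{-l}/\sqrt d$ and $\Lambda_l=\eta_l\ZZ^d$, and let $\pi_l$ round each coordinate down to this grid. Note that $\pi_{l-1}\pi_l=\pi_{l-1}$. For $y\in\Lambda_l$ define
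\[
v^0_y=\phi(y),\qquad v^l_y=2^l\big(\phi(y)-\phi(\pi_{l-1}y)\big)\quad(l\ge1).
\]
Since $\|y-\pi_{l-1}y\|\le2^{-l}$, all these vectors have norm at most one.

The Gram matrix of $\{\phi(y):y\in\Lambda_l\}$ has nonnegative entries, and its row sums are at most
\[
(1+\sqrt{2\pi}/\eta_l)^d\le(4/\eta_l)^d=:B_l .
\]
So its operator norm is at most $B_l$, and $\sum_{y\in\Lambda_l}\langle u,\phi(y)\rangle^2\le B_l\|u\|^2$ for all $u\in\mcK$. Each point of $\Lambda_{l-1}$ has $2^d$ preimages in $\Lambda_l$, and $2^dB_{l-1}=B_l$. It follows that
\[
\Big(\sum_{y\in\Lambda_l}\langle u,v^l_y\rangle^2\Big)^{1/2}\le2^{l+1}\sqrt{B_l}\,\|u\| .
\]
Independently for each $l$, apply Theorem \ref{t:real} to the rounded database $\pi_lD$ and the vectors $v^l_y$, with
\[
\ep_l=\frac\ep3\Big(\frac23\Big)^l,\qquad L_l=16+8\log\big(2^{l+1}\sqrt{B_l}\big)\le c\,(l+1)\,d\log(2d).
\]
The resulting noise $\xi_l(u)$ is defined for all $u\in\mcK$ and has $L^2$ norm at most $104\sqrt{L_l}\,\|u\|/\ep_l$. Multiply the $l$th release by $2^{-l}$ and sum over $l\le J$. The signal telescopes and $\sum_l\ep_l=\ep$, so
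\[
\sum_{x\in D}\langle u,\phi(\pi_Jx)\rangle+\sum_{l\le J}2^{-l}\xi_l(u),\qquad u\in\mcK,
\]
is $\ep$-DP. As $J\to\infty$ it converges in $L^2$ to $\sum_{x\in D}\langle u,\phi(x)\rangle+\Xi(u)$, where $\Xi$ is linear and
\[
\big(\E\Xi(u)^2\big)^{1/2}\le\frac{312}{\ep}\sum_{l\ge0}\Big(\frac34\Big)^l\sqrt{L_l}\,\|u\|\le\frac{c\sqrt{d\log(2d)}}{\ep}\,\|u\| .
\]
The limit is $\ep$-DP, and taking $u=\phi(t)$ gives the stated error.

It remains to choose a continuous version. The functions $\psi_\nu(t)=e^{-\|t\|^2/2}t^\nu/\sqrt{\nu!}$, indexed by multi-indices $\nu$, form an orthonormal basis of $\mcK$, and their suprema over any compact set are summable. Since $\sup_\nu\E|\Xi(\psi_\nu)|<\infty$, the series $\xi(t)=\sum_\nu\psi_\nu(t)\,\Xi(\psi_\nu)$ almost surely converges uniformly on compact sets. For each $t$ it equals $\Xi(\phi(t))$ almost surely, because $\Xi$ is a bounded linear map into $L^2$. Point evaluations generate the Borel $\sigma$-algebra of the space of continuous functions on $\RR^d$, so the privacy inequality holds on all Borel sets.
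\end{proof}

\end{document}
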